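\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\outputs}{\mathsf{outputs}}
\newcommand{\lst}{\mathsf{list}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\SP}{\Sigma_2^P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Completing a Sorting Network is $\Sigma_2^P$-Complete\\ (for Size and for Depth)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computer searches for optimal sorting networks repeatedly ask whether a given
prefix can be completed to a sorting network with $k$ more comparators, or with
$d$ more layers. This paper proves that both questions are $\SP$-complete. This
confirms, for the problems with a given prefix, a conjecture made by Codish,
Cruz-Filipe, Frank and Schneider-Kamp in 2014. The size of a best completion is
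$\SP$-hard to approximate within every constant factor, whereas an NP oracle
gives a factor $O(\log n)$ on $n$ channels. The depth is $\SP$-hard to
approximate within some constant factor, and an NP oracle gives a larger
constant factor. We also show, unconditionally, that the largest set of networks
kept by the generate-and-prune algorithm has $2^{\Theta(n\log^2 n)}$ elements.
The hardness proofs combine list-recoverable codes with a construction of
prefixes whose unsorted outputs are prescribed by an NP predicate.
\end{abstract}

\section{Introduction}

A sorting network is a fixed sequence of compare-exchange operations that sorts
every input. The least size $S(n)$ of a sorting network on $n$ channels is known
only for small $n$. The cases $n\le 8$ are classical~\cite{Knuth}. Codish,
Cruz-Filipe, Frank and Schneider-Kamp~\cite{CCFS} settled $n=9,10$, and
Harder~\cite{Harder} settled $n=11,12$. These proofs, like the optimal-depth
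proofs of Bundala and Z\'avodn\'y~\cite{BZ}, revolve around one task: given the
beginning $C$ of a network, determine what it costs to finish it. We write
$S(C)$ for the least size, and $D(C)$ for the least depth, of a network $C'$
such that the concatenation $C;C'$ sorts.

The SAT encodings used for this task have size exponential in $n$. The authors
of~\cite[Section~5]{CCFS} observed that the optimal-size and optimal-depth
problems lie in $\SP$, and conjectured that both are $\SP$-hard. If an instance
consists only of two numbers in unary, then the language is sparse, and the
conjecture would imply $\mathrm{P}=\mathrm{NP}$ by Mahaney's
theorem~\cite{Mahaney}. The substance of the conjecture is therefore in the
problem with a given prefix, which is the one passed to the solver
in~\cite[Section~5.2]{CCFS}. We prove it in that form, for both measures and
with approximation gaps. Hardness refers to deterministic polynomial-time
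many-one reductions, and the number $n$ of channels is given in unary.

\begin{theorem}\label{thm:size}
Given $C$ and $k$, deciding whether $S(C)\le k$ is $\SP$-complete. Moreover:
\begin{enumerate}
\item[(a)] For every constant $g\ge1$, it is $\SP$-hard to distinguish
  $S(C)\le k$ from $S(C)>gk$.
\item[(b)] In polynomial time with an NP oracle, $S(C)$ can be approximated
  within a factor $O(\log n)$. No factor $(\log n)^{1-\varepsilon}$ with
  $\varepsilon>0$ is possible, unless all of $\SP$ can be decided in
  quasi-polynomial time with an NP oracle.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:depth}
Given $C$ and $d$, deciding whether $D(C)\le d$ is $\SP$-complete. For some
constant $\varepsilon>0$, it is $\SP$-hard to distinguish $D(C)\le d$ from
$D(C)>(1+\varepsilon)d$. In polynomial time with an NP oracle, $D(C)$ can be
approximated within a constant factor.
\end{theorem}

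The strongest earlier hardness result that we know is the coNP-completeness of
deciding whether $C$ already sorts, due to Rabin (see~\cite{Knuth}) and
sharpened by Parberry~\cite{Parberry}. That question is answered by one call to
a SAT solver. In contrast, our theorems show that no polynomial-time procedure
with a SAT solver as a subroutine finds optimal completions, unless the
polynomial hierarchy collapses. In a related direction, Marinov and
Gregg~\cite{MG} showed that the subsumption test used in these searches, on
explicitly listed sets, is at least as hard as graph isomorphism.

The other method of~\cite{CCFS}, generate-and-prune, computes a set $R^n_k$ of
representatives of the $k$-comparator networks that are minimal under
subsumption. It saves many orders of magnitude for $n=9$. Our last result shows
that, asymptotically, it improves only the constant in the exponent of naive
enumeration.

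\begin{theorem}\label{thm:prune}
We have $\left(\frac1{24}-o(1)\right)n\log^2 n\le
\log\max_{k\le S(n)}|R^n_k|\le O(n\log^2 n)$.
\end{theorem}

Several ingredients come from earlier work. Creating gaps for $\SP$ minimization
problems from pseudorandom graphs is an idea of Umans~\cite{Umans}, and the codes
we use are those of Parvaresh and Vardy~\cite{PV}, as analyzed by Guruswami,
Umans and Vadhan~\cite{GUV}. The size lower bound is Alekseev's argument for
selection networks~\cite{Alekseev}. The depth lower bound combines the levels in
Yao's bound for selection networks~\cite{Yao} with the matrix-norm argument known
from one-way gossiping~\cite{EM}. Networks of depth about $1.44\log n$ that
correct a fixed number of errors, based on Fibonacci numbers, are due to
Stachowiak~\cite{Stachowiak}; we build the variant that we need.

Section~\ref{sec:prelim} fixes notation and collects tools.
Section~\ref{sec:prefix} constructs prefixes with prescribed outputs.
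Sections~\ref{sec:size}, \ref{sec:depth} and~\ref{sec:prune} prove the three
theorems in turn, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on networks and codes}\label{sec:prelim}

Logarithms are binary. A \emph{comparator} $(i,j)$, with $i<j$, puts the smaller
of two values on channel $i$ and the larger on channel $j$. A \emph{network} is a
sequence of comparators, and a \emph{layer} is a set of comparators on disjoint
channels. The set of outputs of $C$ on binary inputs is $\outputs(C)$. We
identify a binary vector with its set of $1$s, whose cardinality is its
\emph{weight}. The sorted vectors of length $m$ are the intervals $[\tau,m]$ with
$1\le\tau\le m+1$.

For $X\subseteq\{0,1\}^m$, let $S(X)$ and $D(X)$ be the least size and the least
depth of a network that sorts all members of $X$. By the zero-one principle,
$S(C)=S(\outputs(C))$ and $D(C)=D(\outputs(C))$. Both are at most $n^2$, so both
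decision problems are in $\SP$.

A \emph{comparator circuit} has the same gates, with arbitrary acyclic wiring and
no fan-out. Placing each minimum on the lower of the two channels
\emph{untangles} a circuit into a network of the same size and depth, followed by
a fixed permutation~\cite{Knuth}. We use the following standard facts.

\begin{enumerate}
\item[(F1)] Networks are monotone, preserve weight, and do not increase Hamming
  distance. They leave initial $0$s and final $1$s in place.
\item[(F2)] Any $m$ channels can be sorted in depth $O(\log m)$ and size
  $O(m\log m)$, by a network constructible in polynomial time~\cite{AKS}. Hence
  all vectors of the form $0\cdots0\,x\,1\cdots1$ with $x$ of length at most $w$
  are sorted by one network of depth $O(\log 2w)$: sort consecutive blocks of
  length $2w$, and then the blocks shifted by $w$.
\item[(F3)] A vector within Hamming distance $c$ of a sorted one is sorted by $c$
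  upward and $c$ downward bubble passes. Indeed, an upward pass moves the first
  $1$ to the end, and a downward pass moves the last $0$ to the front.
\end{enumerate}

Let $\mu_i(X)$ be the least weight of a vector $x\in X$ with $x_i=1$.

\begin{lemma}[Alekseev~\cite{Alekseev}]\label{lem:alekseev}
If $C$ has $k$ comparators, then $\prod_i\mu_i(\outputs(C))\le2^k$.
\end{lemma}
\begin{proof}
For the empty network all factors are $1$. A comparator replaces two factors
$\mu\le\mu'$ by $\mu$, for the maximum, and at most $\mu+\mu'\le2\mu'$, for the
minimum.
\end{proof}

\begin{lemma}[\cite{PV,GUV}]\label{lem:code}
Let $\FF$ be a finite field of characteristic $2$, and let $\ell,r\ge1$ and
$h\ge2$. There are functions $f_a\colon\FF\to\FF^r$, for $a\in\{0,1\}^\ell$, with
the following property. Given $Z\subseteq\FF^r$ with $|Z|<h^r$, one can compute,
in time polynomial in $|\FF|$, $\ell$ and $h^r$, a set $\lst(Z)$ that contains
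every $a$ for which $f_a(y)\in Z$ for at least $\ell hr$ elements $y\in\FF$.
\end{lemma}
\begin{proof}
We recall the short proof. View $a$ as a polynomial over $\FF$ of degree less
than $\ell$, and fix an irreducible polynomial $P$ of degree $\ell$. Put
$a_i=a^{h^i}\bmod P$ and $f_a(y)=(a_0(y),\dots,a_{r-1}(y))$. Linear algebra gives
a nonzero polynomial $Q$, of degree less than $h$ in each of its $r$ variables,
that vanishes on $Z$. The polynomial $Q(a_0,\dots,a_{r-1})$ has degree less than
$\ell hr$, so it is zero for every $a$ in question. Then $a$ is a root, in the
field $\FF[Y]/(P)$, of the nonzero polynomial $Q(U,U^h,\dots,U^{h^{r-1}})$. In
characteristic $2$, both $P$ and the roots can be found in deterministic
polynomial time~\cite{Berlekamp,Shoup}.
\end{proof}

Both reductions start from the $\SP$-complete problem of deciding whether
$\exists a\,\forall a'\,\Phi(a,a')$, where $\Phi$ is a Boolean formula and
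$a\in\{0,1\}^\ell$. We call $a$ a \emph{witness} if $\forall a'\,\Phi(a,a')$, and
\emph{refutable} otherwise. Being refutable is an NP property.

\section{Prefixes with prescribed outputs}\label{sec:prefix}

Chung and Ravikumar~\cite{CR} showed that a network can fail on exactly one
prescribed unsorted input. Here we need control over an exponentially large set
of \emph{outputs}. A prefix has no negations, constants or fan-out, and it
receives all $2^n$ inputs. We overcome this by adding channels that always end
up sorted.

\begin{definition}[window set]
A network $C$ has \emph{window set} $X\subseteq\{0,1\}^m$ if, for some $b$ and up
to a permutation of the channels, $\outputs(C)$ consists of the sorted vectors
and the vectors $0^bx1^b$ with $x\in X$.
\end{definition}

\begin{lemma}\label{lem:window}
If $C$ has window set $X$, then $S(C)=S(X)$ and $D(C)=D(X)$.
\end{lemma}
\begin{proof}
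Suppose two sets differ by a permutation of the channels and both contain all
sorted vectors. A network that sorts one gives a circuit that sorts the other.
After untangling, the final permutation fixes all sorted vectors, so it is the
identity. Thus the permutation in the definition is irrelevant. On the vectors
$0^bx1^b$, comparators touching the outer $2b$ channels do nothing and can be
deleted.
\end{proof}

A CNF formula $\psi$, with variables $y_1,\dots,y_L$ and possibly others,
\emph{presents} the family $\YY$ of all sets $\{i:y_i=1\}$ arising from its
satisfying assignments. We only consider families that are nonempty and closed
under taking subsets. By the Cook--Levin construction, any such family given by
an NP verifier can be presented in polynomial time.

\subsection{Prescribing misplaced ones}

\begin{lemma}\label{lem:ones}
Given $\psi$ presenting a family $\YY$ of subsets of $[1,m]$, one can construct
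in polynomial time a network with window set
$\{Y\cup[\tau,m]: Y\in\YY,\ 1\le\tau\le m+1\}$.
\end{lemma}
\begin{proof}
It suffices to build a circuit and untangle it. We describe its first and last
stages in a form that the next lemma reuses.

\emph{The first stage.} Let $\psi$ have $v$ variables, and let $V$ be the
conjunction of $\psi$ with the clauses $z\lor\neg z$ for all variables $z$. We
regard $V$ as a monotone formula in the $2v$ literals. Choose $p\ge2$ at least as
large as the total number of literal occurrences in the formulas to be evaluated.
Put $\beta=(v+2)p+m$ and $b=v\beta$. There are $2b+m$ inputs: a \emph{bundle} of
$\beta$ wires for each literal, and $m$ spare wires. Sort every bundle. Evaluate
formulas with one comparator per connective, using a different wire among the
first $p$ of the appropriate bundle for each occurrence of a literal.

Suppose the input has weight at most $b+m$ and some copy of $V$ evaluates to $1$.
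Then for each variable we can choose a literal whose bundle has weight more than
$\beta-p$. The other bundles have total weight at most
$b+m-v(\beta-p)=\beta-2p$. Therefore:
\begin{enumerate}
\item[$(*)$] There is a satisfying assignment of $\psi$ such that wires
  $1,\dots,2p$ of every false literal carry $0$, and wires $p+1,\dots,2p$ of
  every true literal carry $1$.
\end{enumerate}
Conversely, a satisfying assignment and a number $k\in[0,m]$ give an
\emph{honest input} of weight $b+k$. It has full bundles for the true literals,
empty bundles for the false ones, and $k$ ones on the spare wires.

\emph{The last stage.} Suppose $m$ wires have been designated as the window and
carry $x$. Sort the other $2b$ wires, and place their lower half before the
window and their upper half after it. Compare each lower wire with all window
wires, from last to first. Then compare each upper wire with all window wires,
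from first to last. Finally, sort the $2b$ outer wires again.

A $1$ in the lower half replaces the last $0$ of the window, and a $0$ in the
upper half replaces the first $1$. Only one of these two kinds of wire can be
present. So if the input weight is $b+k$ with $0\le k\le m$, the output is
$0^bx'1^b$, where $x'$ is obtained from $x$ by filling in last $0$s, or deleting
first $1$s, until the weight is $k$. For all other weights the output is sorted.

\emph{The window.} Let window wire $i$ compute $y_i\land V$. By $(*)$, for input
weights in $[b,b+m]$ the window carries a member of $\YY$, and the last stage
turns it into a set of the stated form. Every set $Y\cup[\tau,m]$ is obtained
from an honest input with $k=|Y\cup[\tau,m]|$.
\end{proof}

\subsection{Prescribing exchanges}

Fix a sequence of $L$ pairs of positions in $[1,m]$, and a family $\YY$ of subsets
of $[1,L]$. Let $X(\YY)$ be the set of vectors obtained from a sorted vector by
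choosing $Y\in\YY$ and exchanging, in order, the entries at the pairs indexed by
$Y$.

\begin{lemma}\label{lem:exchanges}
Given the pairs and $\psi$ presenting $\YY$, one can construct, in time
polynomial in $m$, $L$ and $|\psi|$, a network whose window set contains $X(\YY)$
and lies within Hamming distance $5$ of $X(\YY)$.
\end{lemma}
\begin{proof}
We pass a sorted vector through $L$ switches. A clock enables them one after
another, so that at most one switch is ever in an inconsistent state. Put $J=2L$
and $q=m+J+1$. Between the first and last stages above, do the following. Square
brackets denote truth values.
\begin{enumerate}
\item Evaluate $(J+1)q$ copies of $V$ and sort the results. This list is the
  \emph{clock}; let $\xi$ be its weight. Reserve wires $p+1$ and $p+2$ of the
  bundles of $y_i$ and $\neg y_i$ for all $i\le L$. Sort all other wires into a
  second list, of weight $\gamma$.
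\item For $j=1,\dots,J$, remove from the two lists the wires $u_j=[\xi\ge jq]$
  and $\bar u_j=[\gamma>b-J-jq]$.
\item Sort together what is left of the two lists, and let $\sigma$ be its
  weight. Take as window the wires $[\sigma\ge b-2J+i]$ for $i=m,\dots,1$.
\item For $j\in\{2i-1,2i\}$, compute $c_j=u_j\land y_i$ and
  $\bar c_j=\bar u_j\lor\neg y_i$ from the reserved wires.
\item For $i=1,\dots,L$, apply the following switch to the two window wires
  $x,x'$ of pair $i$. Two comparators turn $x,c,\bar c$ into $x\land c$ and
  $(x\lor c)\land\bar c$, and the latter is $x\land\bar c$ when $\bar c=\neg c$.
  Do this for $x$ with $c_{2i-1},\bar c_{2i-1}$ and for $x'$ with
  $c_{2i},\bar c_{2i}$. The new $x$ is the disjunction of the second result for
  $x$ and the first result for $x'$, and symmetrically for the new $x'$.
\end{enumerate}
The wires named in steps 2 and 3 exist because $b\ge2p\ge2(J+1)q$. A switch
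exchanges its wires if both its control pairs are $(1,0)$, and does nothing if
both are $(0,1)$.

Let the input have weight $b+k$ with $0\le k\le m$. If $\xi=0$, then
$\gamma\ge b-2J$, so every pair $(u_j,\bar u_j)$ is $(0,1)$. No switch acts, and
the output is sorted.

If $\xi>0$, then $(*)$ applies and yields some $Y\in\YY$. The reserved wires have
weight exactly $J$, so $\xi+\gamma=b+k-J$ and $\bar u_j=[\xi<jq+k]$. Put
$j_0=\lfloor\xi/q\rfloor$. The pair $(u_j,\bar u_j)$ is $(1,0)$ for $j<j_0$ and
$(0,1)$ for $j>j_0$. For $j=j_0$ it is $(1,0)$ or $(1,1)$, the latter only if
$k\ge1$. Hence step 3 produces a sorted window of weight $k$ or $k-1$.

The switches before index $j_0$ act according to $Y$, those after it do nothing,
and at most one switch uses $j_0$. So the window ends within distance $2$ of a
member of $X(\YY)$ of weight $k$ or $k-1$. The last stage changes at most $3$
more entries. On honest inputs $j_0=J+1$, all switches act according to $Y$, and
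the last stage leaves the window unchanged. These inputs produce all of $X(\YY)$.
\end{proof}

\section{Completing with few comparators}\label{sec:size}

\subsection{The reduction}

We arrange the window as a matrix, a few of whose columns are scrambled. A
witness lets us split the columns into small groups with few scrambled columns
each, so that a group can share one sorter. Without a witness, any small set of
columns may be scrambled, and Lemma~\ref{lem:alekseev} applies.

\begin{lemma}\label{lem:sizegap}
Given $\Phi$ and $r\ge1$, let $h$ be the least power of two with
$h\ge\max(|\Phi|,r,2)$. In time polynomial in $h^r$ one can construct a network
$C$ and an integer $m$ such that, for an absolute constant $c_0$,
\[
S(C)\le c_0\,m\log h\ \text{ if there is a witness},\qquad
S(C)\ge\tfrac r2\,m\log h\ \text{ otherwise}.
\]
\end{lemma}
\begin{proof}
Put $|\FF|=q=h^4$, $s=h^3$ and $t=h^r-1$. The window is a matrix with $2t$ rows
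and with columns indexed by $\FF\times\FF^r$. Its $m=2tq^{r+1}$ channels are
numbered row by row.

Call a set $A$ of at most $t$ columns \emph{admissible} if, for every
$c\in\FF^r$, all members of $\lst(\{z-c:(y,z)\in A\})$ are refutable. This can be
verified, given the refutations, in time polynomial in $h^r$. For each column,
list all pairs of its positions $2t$ times, so that every permutation of the
column is effected by a subsequence. Let $\YY$ consist of $\emptyset$ and the
index sets whose pairs all lie in the columns of one admissible set. Let $C$ be
given by Lemma~\ref{lem:exchanges}. By Lemma~\ref{lem:window}, we may work in the
window.

\emph{Suppose there is no witness.} Then every set of at most $t$ columns is
admissible. The sorted vector of weight $m/2$ has $t$ ones in each column.
Therefore every set of at most $t$ channels is contained in a member of $X(\YY)$
of weight $m/2$. If $C'$ sorts $X(\YY)$, monotonicity gives
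$\mu_i(\outputs(C'))\ge t+1$ for all $i\le m/2$. By Lemma~\ref{lem:alekseev},
$C'$ has at least $\frac m2\log(t+1)=\frac r2m\log h$ comparators.

\emph{Suppose $a$ is a witness.} Partition the columns into the groups
$\{(y,c+f_a(y)):y\in\FF\}$, for $c\in\FF^r$. Since $a$ is not refutable,
Lemma~\ref{lem:code} shows that an admissible set meets each group in fewer than
$\ell hr\le s$ columns. Apply the following steps within each group.
\begin{enumerate}
\item Sort every row.
\item Sort together the \emph{outer} channels, which are the first $s$ and the
  last $s$ of each row.
\item Sort every row again.
\end{enumerate}
Start from the values $1,\dots,m$ in order, and permute each column of an
admissible set. A row of a group then contains at most $s$ values that belong to
other rows. Step 1 moves these to outer channels. The outer channels thus hold
exactly $2s$ values belonging to each row, and step 2 returns them to their rows.
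Step 3 finishes the sorting. The members of $X(\YY)$ are sorted or are threshold
images of such arrangements, so the network sorts them too.

By (F2), steps 1 and 3 cost $O(m\log q)$ in total. Step 2 costs
$O((ms/q)\log(4st))$, which is $O((m/h)\,r\log h)$. Both are $O(m\log h)$. By
(F1), every vector of the window set is now within distance $5$ of a sorted one,
and (F3) finishes with at most $10m$ further comparators.
\end{proof}

\subsection{The approximation threshold}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Part (a), and with it completeness, follows from Lemma~\ref{lem:sizegap} with a
large constant $r$. For the lower bound in (b), take
$r=\lceil\log^c|\Phi|\rceil$ with a constant $c$. The reduction runs in
quasi-polynomial time, and $\log n=O(r^{1+1/c})$. For $c\ge1/\varepsilon$ and
large $\Phi$, the gap $r/(2c_0)$ exceeds $(\log n)^{1-\varepsilon}$.

For the upper bound, call a channel \emph{unsettled} if some output of $C$ differs
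on it from the sorted vector of the same weight. One NP query per channel finds
the $u$ unsettled channels. Every completion touches each of them, so
$S(C)\ge u/2$. Sorting them among themselves is a completion of size
$O(u\log n)$.
\end{proof}

\section{Completing with few layers}\label{sec:depth}

Let $\varphi=(1+\sqrt5)/2$ and $\alpha=1/\log\varphi\approx1.44$. We use the
window sets of Lemma~\ref{lem:ones}, with at most $t$ misplaced $1$s. Correcting
\emph{all} such vectors takes depth $\alpha\log m$ plus a multiple of $\log t$
that grows without bound as $\log m/\log t$ grows. A witness will allow us to
replace this multiple by an absolute constant.

\subsection{A lower bound for correcting errors}

\begin{lemma}\label{lem:lower}
Let $2\le t=2^\lambda\le m$ with $\lambda$ an integer, and let
$u=\lfloor\log m/\lambda\rfloor$. A network that sorts all vectors
$E\cup[\tau,m]$ with $|E|\le t$ has depth
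\[
d\ge\alpha\Bigl(\log m-1+\frac\lambda2\log\frac u{128}\Bigr).
\]
\end{lemma}
\begin{proof}
For $0\le l\le\lambda$, let $\Theta^l_p(i)$ be the set of $\tau\in(i,m+1]$ such
that, for some $E$ with $|E|\le2^l$, the input $E\cup[\tau,m]$ puts a $1$ on
channel $i$ after $p$ layers. Define
\[
\Psi^l_p=\varphi^{2p}\sum_i|\Theta^l_p(i)|^2 .
\]
Then $\Psi^l_p\le\Psi^{l+1}_p$ and $\Psi^0_0\ge m^3/3$. A sorted output has no
$1$ before channel $\tau-t$, so $\Psi^\lambda_d\le\varphi^{2d}mt^2$.

Consider a comparator $(i,j)$ in layer $p+1$. Write
\[
\nu^l=|\Theta^l_p(i)|^2+|\Theta^l_p(j)|^2,\qquad
\delta^l=\varphi^2\bigl(|\Theta^l_{p+1}(i)|^2+|\Theta^l_{p+1}(j)|^2\bigr)-\nu^l .
\]
For $\tau\le j$, channel $j$ always carries $1$. Hence $\Theta^l_{p+1}(i)$
contains $\Theta^l_p(i)\cap(i,j]$; let $x$ be the size of this intersection. The
set $\Theta^l_{p+1}(j)$, of size $y$ say, contains $\Theta^l_p(j)$ and the rest of
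$\Theta^l_p(i)$. The matrix
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has norm $\varphi$,
so
\[
\nu^l\le(x+y)^2+y^2\le\varphi^2(x^2+y^2),
\]
and $\delta^l\ge0$.

Now let $l<\lambda$ and $z=|\Theta^l_p(i)\cap\Theta^l_p(j)|$. Taking the union of
two error sets shows that these $z$ thresholds, all larger than $j$, belong to
$\Theta^{l+1}_{p+1}(i)$. The same calculation at level $l+1$ therefore gives
$\delta^{l+1}\ge\varphi^2z^2$. Also, by the Cauchy--Schwarz inequality,
\[
\nu^l\le\bigl(|\Theta^l_p(i)|+|\Theta^l_p(j)|\bigr)^2\le(x+y+z)^2
\le\tfrac94(x^2+y^2+4z^2).
\]
Consequently
$\delta^l+4\delta^{l+1}\ge(\frac49\varphi^2-1)\nu^l\ge\frac5{32}\nu^l$. The
corresponding inequalities for an idle channel are immediate.

Summing over the layer shows that $\Psi^l_p$ is nondecreasing in $p$, and that
\[
(\Psi^l_{p+1}-\Psi^l_p)+4(\Psi^{l+1}_{p+1}-\Psi^{l+1}_p)\ge\tfrac5{32}\Psi^l_p .
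\]
Summing this over $u$ layers gives $\Psi^{l+1}_{p+u}\ge\frac u{32}\Psi^l_p$. The
last output depends on every input, so $d\ge\log m\ge\lambda u$. We conclude that
$\varphi^{2d}mt^2\ge(u/32)^\lambda m^3/3$, which implies the claim.
\end{proof}

\subsection{Correcting errors inside cells}

For the rest of this section, $W\ge2$ is an integer constant, $B$ is a constant
power of two that is sufficiently large in terms of $W$, and $s=(\log B)^3$.

Consider a matrix of channels, numbered row by row. Suppose all rows from some
row $\rho_0$ onwards are full of $1$s, and call the $1$s in earlier rows
\emph{errors}. The networks below do not depend on $\rho_0$. Let the rows be
partitioned into \emph{cells}. The \emph{distance} of an error is the number of
rows of its cell strictly between its own row and $\rho_0$. A column is
\emph{fresh} if it has no errors and has not yet been used.

A \emph{sweep by $j\ge1$} is a single layer between a column and a fresh column.
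In every cell and for every $i$, it compares the $i$th row of the first column
with the $(i+j)$th row of the fresh one, where that row exists. Errors at distance
at least $j$ move to the fresh column, and their distance drops by $j$. The others
stay. If all distances are below $2^k$, then sweeping all current columns by
$2^{k-1},\dots,2,1$ in turn brings all errors to distance $0$. This takes $k$
layers and results in $2^k$ columns. We call it \emph{splitting}.

\begin{lemma}\label{lem:step}
Suppose all errors of a column have distance less than $2B$. There is a network,
on this column and fresh ones, that keeps every error in its cell and brings it to
distance $0$. The resulting columns are of two kinds.
\begin{itemize}
\item At most $B^{1/W}$ \emph{fast} columns are finished after
  $(\alpha+1/W)\log B$ layers.
\item At most $2B\cdot B^{1/W}$ \emph{slow} columns are finished $\log(2B)$
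  layers later. They have errors only in cells where the original column had more
  than $s$ errors.
\end{itemize}
\end{lemma}
\begin{proof}
We describe the network on one cell, numbering its rows consecutively. Let $F_k$
be the Fibonacci numbers, with $F_0=0$ and $F_1=1$, and put $b_k=2F_k+1$. For
$k=u,\dots,1$, let layer $k$ compare $i$ with $i+b_{k-1}$ for all
$i\equiv k\pmod2$. This is a layer because $b_{k-1}$ is odd.

A lone error at distance less than $b_u$ ends at distance less than $3$. Indeed,
since $b_{k+1}-b_{k-1}\le b_k$, the following is invariant: before layer $k$, the
distance is less than $b_{k+1}$ if the position of the error has the parity of
$k$, and less than $b_k$ otherwise. Put $G=\lfloor b_u/3\rfloor$. Applied to each
residue class modulo $G^{j-1}$, these $u$ layers take a lone error from distance
less than $3G^j$ to distance less than $3G^{j-1}$.

We give each column an \emph{index} $j$, maintaining that its distances are less
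than $3G^j$. The original column has index $j_0=\lceil\log B/\log G\rceil$. In one
\emph{round}, every column of index $j\ge1$ undergoes the $u$ layers above and
then a sweep by $3G^{j-1}$. The old column gets index $j-1$, and the new one gets
index $j$.

Suppose the old column had $e$ errors in the cell. By monotonicity, the position
that each of them would reach alone is occupied after the $u$ layers. A position
can be reached from at most $2^u$ positions. So at least $e/2^u$ errors are not
swept, and the new column receives at most $(1-2^{-u})e$.

Run $j_0+j_1$ rounds, where $j_1=\lceil2^u\ln(s+1)\rceil$. The ancestry of a column
that still has positive index includes more than $j_1$ moves to a new column. Such
a column therefore has no error in a cell that started with at most $s$. Split the
columns of index $0$, using two layers. All present columns are the fast ones.
Sweep each of them by $1$, which leaves in them only errors at distance $0$. Split
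the new columns to obtain the slow ones.

There are at most $2^{j_0+j_1+2}$ fast columns, finished after $(u+1)(j_0+j_1)+3$
layers. As $u$ grows, $G\to\infty$ and $(u+1)/\log G\to\alpha$. For fixed $u$ we
have $j_1=O(\log\log B)$. Choosing first $u$ and then $B$ large gives the stated
bounds.
\end{proof}

\subsection{Encoding a witness in a hierarchy of cells}

We will apply Lemma~\ref{lem:step} to coarser and coarser partitions of the rows.
They are built from a word $a$, in such a way that errors which are slow too often
reveal $a$. Set
\[
N=B^W,\quad r=3W^3\log B,\quad h=2^\kappa,\quad K=W^2\kappa,\quad M=N^K,\quad t=B^K,
\]
where $\kappa$ is least with $h\ge\max(\ell,r)$. Thus $M=t^W$ is polynomial in
$\ell$, and $h^r=M^3$. The rows are $0,\dots,M-1$. An \emph{aligned block} of
length $j$ is an interval $[ij,(i+1)j)$ with $i$ an integer.

\paragraph{Patterns.}
A \emph{pattern} is a sequence of successively finer partitions
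$\Pi_0,\dots,\Pi_W$ of $[0,N)$ in which each class of $\Pi_d$ has exactly one
element in every aligned block of length $B^d$. It \emph{overloads} a set $A$ of
size $B^d$ if some class of $\Pi_d$ contains more than $s$ elements of $A$.

\begin{lemma}\label{lem:patterns}
There is a list of $2^s$ patterns such that every set, of size a power of $B$, is
overloaded by fewer than $N$ of them.
\end{lemma}
\begin{proof}
Write $x\in[0,N)$ in base $B$, with least significant digit $x_0$. Put
$H_i(x)=x_i+g_i(x_{i+1},\dots,x_{W-1})\bmod B$ for independent uniformly random
functions $g_i$, and let $\Pi_d$ classify by $(H_0,\dots,H_{d-1})$. This is a
pattern. Elements of the same aligned block of length $B^d$ get different classes,
and elements of distinct blocks get independent uniform classes. So a set of size
$B^d$ is overloaded with probability at most
$\binom{B^d}{s+1}B^{-ds}\le N/(s+1)!$. A list of $2^s$ independent patterns
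therefore fails with probability at most $2^N\bigl(2^sN/(s+1)!\bigr)^N$. This is
less than $1$ for large $B$.
\end{proof}

The list has constant size and is built into the reduction. We call its indices
\emph{labels}.

\paragraph{Nodes and cells.}
A \emph{node of depth $k$}, for $0\le k\le K$, is a residue class of rows modulo
$N^k$. If $k<K$, its $N$ \emph{children} are indexed by the next base-$N$ digit.
An \emph{anchor} is a node whose depth is less than $K$ and divisible by
$W\kappa$. A \emph{chain} is a sequence of $W\kappa$ nodes that starts at an anchor
and repeatedly passes to a child. There are at most $M$ anchors and at most $M$
chains. Take $|\FF|=M$, and name the anchors by distinct elements of $\FF$.

Encode each element of $\FF^r$ by a word of $W\kappa$ labels, so that two codewords
agree in fewer than $\kappa$ positions. A greedy choice, which takes polynomial
time, yields at least $2^{s\kappa}/\binom{W\kappa}\kappa\ge2^{(s-W)\kappa}$ such
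words. This is enough for large $B$, because
$\log|\FF^r|=3W^6(\log B)^2\kappa$.

Given $a\in\{0,1\}^\ell$, label the nodes so that every chain starting at anchor
$y$ spells the codeword of $f_a(y)$. For $0\le d<W$, the \emph{cells of level
$kW+d$} are obtained by grouping the children of each node of depth $k$ according
to the partition $\Pi_d$ of its label. The cells of level $WK$ are single rows.
Each cell of level $i<WK$ is a union of $B$ \emph{subcells} of level $i+1$, and:
\begin{enumerate}
\item[$(**)$] A cell of level $i$ has exactly one row in every aligned block of
  length $B^i$.
\end{enumerate}

\paragraph{Decoding.}
Let $E$ be a set of at most $t$ channels, and let $e(v)$ count its elements in the
rows of node $v$. Let $A_{v,d}$ be the set of digits of the $B^d$ children of $v$
with the largest values of $e$, with ties broken by digit. A label is \emph{bad
for $v$} if its pattern overloads some $A_{v,d}$ with $d<W$. Fewer than $WN$ labels
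are bad for $v$.

Let $Z(E)$ be the set of $z\in\FF^r$ such that, along some chain, at least $\kappa$
letters of the codeword of $z$ are bad for their nodes. This set does not depend on
$a$, and it can be computed in polynomial time. Any $\kappa$ letters, with their
positions, determine at most one codeword. Hence
\[
|Z(E)|\le M(WN)^{W\kappa}\le M^2<h^r ,
\]
so $\lst(Z(E))$ is defined.

For $\Lambda\subseteq[0,WK)$, define \emph{$\Lambda$-full} cells recursively. A
single row is $\Lambda$-full if it meets $E$. A cell of level $i<WK$ is
$\Lambda$-full if it has a $\Lambda$-full subcell, and has more than $s$ of them
when $i\in\Lambda$.

\begin{lemma}\label{lem:decode}
If $a\notin\lst(Z(E))$ and the cell of level $0$ is $\Lambda$-full, then
$|\Lambda|\le5K$.
\end{lemma}
\begin{proof}
Call an anchor $y$ \emph{exposed} if $f_a(y)\in Z(E)$. By Lemma~\ref{lem:code},
fewer than $\ell hr\le h^3\le2^K$ anchors are exposed.

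We may assume $|\Lambda|\ge K$. Let $i-1$ be the $K$th smallest element of
$\Lambda$. There are at least $2^K$ full cells of level $i$, so one of them has no
exposed anchor as a subset. Descend from it through full cells to the first level
$i'\ge i$ divisible by $K$. The cell reached is an anchor or a single row, and at
most $2K$ elements of $\Lambda$ are smaller than $i'$.

From there, descend node by node to a single row, always choosing a full child with
the least value of $e$. A node of depth $k$ accounts for the $W$ levels in
$[kW,kW+W)$. The path consists of at most $W$ chains, none of which starts at an
exposed anchor. So fewer than $W\kappa$ of its nodes have a bad label, and these
account for at most $K$ levels.

Let $v$ be any other node of the path, of depth $k$, whose levels include $l\ge1$
elements of $\Lambda$. The largest of them is $kW+d$ with $d\ge l-1$. Inside $v$
there is a full cell of that level, and it contains more than $s$ full children of
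$v$. The label of $v$ is not bad, so one of these children lies outside $A_{v,d}$.
Its value of $e$ is at most $e(v)/B^d$. Thus $e$ drops by a factor of at least
$B^{l-1}$ at $v$.

Along the path, $e$ starts at no more than $B^K$ and ends at no less than $1$.
Hence the numbers $l-1$ sum to at most $K$. There are at most $K$ such nodes, so
the numbers $l$ sum to at most $2K$. Altogether $|\Lambda|\le2K+K+2K$.
\end{proof}

\subsection{The reduction}

The window is a matrix with $M$ rows and $w=t^{15}$ columns, so $m=Mw$. Call a set
$E$ of at most $t$ channels \emph{admissible} if all members of $\lst(Z(E))$ are
refutable. Let $\YY$ consist of $\emptyset$ and all subsets of admissible sets.
This family has an NP verifier, so Lemma~\ref{lem:ones} gives a network $C$ in
polynomial time.

\begin{lemma}\label{lem:upper}
If there is a witness, then $D(C)\le\alpha\log M+c_1\log t$, where $c_1$ is an
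absolute constant, independent of $W$ and $B$.
\end{lemma}
\begin{proof}
Build the cells from a witness $a$. By Lemma~\ref{lem:window}, we must sort every
$x=Y\cup[\tau,m]$ in which $Y$ is a subset of an admissible set $E$. Then
$a\notin\lst(Z(E))$. Let $\rho_0$ be the row of channel $\tau$, with $\rho_0=M$ if
$\tau=m+1$. We first follow the larger input $x^*$ that consists of $E$ and all
rows from $\rho_0$ onwards.

Sort every row. All errors are now in the last $t$ columns, and we regard the
others as fresh. We give each column in use a level $i$ and a \emph{history}
$\Lambda\subseteq[i,WK)$. The invariant is that, for the cells of level $i$, all
errors of the column have distance $0$ and lie in $\Lambda$-full cells. The last
$t$ columns start at level $WK$ with empty history.

Take a column of level $i>0$ with $|\Lambda|\le5K$. By $(**)$, all rows between one
of its errors and $\rho_0$ lie within two consecutive aligned blocks of length
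$B^i$. So its errors have distance less than $2B$ for the cells of level $i-1$.
Apply Lemma~\ref{lem:step} with these cells. The resulting columns get level $i-1$.
The fast ones keep the history $\Lambda$, and the slow ones get
$\Lambda\cup\{i-1\}$. The invariant is preserved, because each subcell held at most
one error of the column. Each column continues as soon as it is finished,
independently of the others.

A column with $|\Lambda|=5K+1$ is processed no further. It has no errors, since
otherwise the cell of level $0$ would be $\Lambda$-full, contradicting
Lemma~\ref{lem:decode}. All other columns reach level $0$, where their errors are in
row $\rho_0-1$.

There are at most $2^{WK}$ histories. For $B\ge2^W$, the number of columns used is
therefore at most
\[
t\cdot2^{WK}\cdot(B^{1/W})^{WK}\cdot(2B)^{5K+1}\le t^{15}=w .
\]
The number of layers after the initial sorting is at most
\[
WK(\alpha+1/W)\log B+(5K+1)\log(2B)\le\alpha\log M+13\log t .
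\]

The network depends only on $a$ and the parameters. By (F1), on the input
$x\subseteq x^*$ it leaves only $0$s before row $\rho_0-1$ and only $1$s after row
$\rho_0$. By (F2), both the initial sorting of the rows and the sorting of this
remaining band take depth $O(\log w)=O(\log t)$, with absolute constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Fix $W$ such that $\frac\alpha2\log(W/128)\ge c_1+3$, and then fix $B$. Compute an
integer $d$ between $\alpha\log M+c_1\log t$ and $\alpha\log M+(c_1+1)\log t$. If
there is a witness, then $D(C)\le d$ by Lemma~\ref{lem:upper}. Otherwise every set
of at most $t$ channels is admissible, and Lemma~\ref{lem:lower} with $u=W+15$
gives
\[
D(C)\ge\alpha\log M+(c_1+3)\log t\ge d+2\log t .
\]
Since $\log M=W\log t$, this exceeds $(1+\varepsilon)d$ for
$\varepsilon=1/(\alpha W+c_1+1)$.

For the approximation algorithm, run an arbitrary network $C$ on the permutations
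of $1,\dots,n$. Let $\Delta$ be the largest absolute difference between an output
value and the index of its channel. An NP oracle computes $\Delta$. Every binary
output is unsorted only within a band of length $2\Delta$, so (F2) gives a
completion of depth $O(\log(\Delta+1))$.

Conversely, exchanging two consecutive values in the input changes the output at
most by exchanging the same two values. The values that can appear on an output
channel thus form an interval, and this interval contains the index of the channel.
So some channel receives at least $\Delta+1$ different values. From one channel,
$d$ layers reach at most $2^d$ channels. Hence $D(C)\ge\log(\Delta+1)$.
\end{proof}

\section{The limits of generate-and-prune}\label{sec:prune}

Following~\cite{CCFS}, $C_a$ \emph{subsumes} $C_b$ if
$\pi(\outputs(C_a))\subseteq\outputs(C_b)$ for some permutation $\pi$. The set
$R^n_0$ consists of the empty network. The set $R^n_{k+1}$ is obtained by extending
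the members of $R^n_k$ by one comparator in all ways, and discarding networks that
are subsumed by a retained one.

If $C_a$ subsumes $C_b$ through $\pi$, then $C_b;(i,j)$ is subsumed by $C_a$
followed by the comparator on $\pi^{-1}(i)$ and $\pi^{-1}(j)$. By induction, every
network with $k$ comparators is subsumed by a member of $R^n_k$. We exhibit a large
family of networks of which no single network of that size subsumes many.

\begin{lemma}\label{lem:prune}
Let $2\le2^d\le n$, $n'=2^d\lfloor n/2^d\rfloor$ and $k=dn'/2$. Then
\[
|R^n_k|\ge\frac1{n!}\Bigl(\frac{n'}{\mathrm{e}\,8^d}\Bigr)^k .
\]
\end{lemma}
\begin{proof}
Divide the first $n'$ channels into $2^d$ equal blocks, indexed by $u\in\{0,1\}^d$
in lexicographic order. Consider networks with $d$ layers of the following form.
Layer $p$ joins each block with $u_p=0$, by an arbitrary perfect matching, to the
block that differs from it only in coordinate $p$. Each such network has $k$
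comparators, and their number is
\[
\bigl((n'/2^d)!\bigr)^{d2^{d-1}}\ge\bigl(n'/(\mathrm{e}\,2^d)\bigr)^k .
\]

Let $C$ be one of them. The two inputs of each comparator depend on disjoint sets
of channels. By induction, after $p$ layers a channel of block $u$ has $\mu_i=2^z$,
where $z$ counts the $0$s among $u_1,\dots,u_p$. So $C$ attains equality in
Lemma~\ref{lem:alekseev}, and $\mu_i(\outputs(C))\le2^d$ for all $i$.

Fix $X=\pi(\outputs(C_a))$ with $C_a\in R^n_k$, and suppose
$X\subseteq\outputs(C)$. Then $\mu_i(X)\ge\mu_i(\outputs(C))$ for all $i$, while
$\prod_i\mu_i(X)\le2^k$. So equality holds throughout, and $\mu_i(X)\le2^d$. Write
$i\to j$ if $x_i\le x_j$ for all $x\in X$. For each $i$ there are at most
$\mu_i(X)\le2^d$ such $j$.

Let $(i,j)$ be a comparator of $C$. Follow minimum outputs from $i$ through the
later layers to an output $i'$, and maximum outputs from $j$ to an output $j'$.
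Then $i'\to j'$. Given $i$ and the later layers, $i'$ is determined. There are at
most $2^d$ choices for $j'$, and for each of them at most $2^d$ choices for $j$.
Choosing the layers from last to first, we see that at most $4^{dk}$ networks of
the family have $X\subseteq\outputs(C)$. There are $n!$ choices of $\pi$, and the
bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Take $d=\lfloor\frac16\log n\rfloor$. Then $k=(\frac1{12}-o(1))n\log n$, which for
large $n$ is less than $\log n!\le S(n)$. Lemma~\ref{lem:prune} gives
$\log|R^n_k|\ge k(\frac12\log n-O(1))-n\log n$. For the upper bound,
$|R^n_k|\le n^{2k}$ and $S(n)=O(n\log n)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Deciding whether a prefix can be completed to a sorting network within a given
budget is $\SP$-complete, both for comparators and for layers. The two measures
differ under approximation. With an NP oracle, depth can be approximated within a
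constant factor, whereas size cannot unless the polynomial hierarchy collapses.
Independently of any complexity assumption, generate-and-prune must keep
$2^{\Theta(n\log^2n)}$ networks at some step.

The hardness results concern arbitrary prefixes, and do not settle the complexity
of computing $S(n)$ itself. It also remains open whether $S(C)$ can be approximated
within $o(\log n)$ with an NP oracle.

\end{document}
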